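# Matching the Best Disjoint Pair of Half-Size Catalogs with a Constant Number of Catalogs

Claude

*Autonomous unpublished manuscript*

## Abstract

The 2-Catalog Segmentation problem (2-CSP) asks for two catalogs, each with $k$ of $n$ items, that serve $m$ customers as well as possible. Earlier work studies how much value an efficient algorithm must lose. We ask how many catalogs of the same size it needs in order to lose nothing.

Suppose that $k=n/2$ and that the benchmark is the best *disjoint* pair. We show that an absolute constant number of catalogs, which may overlap, then suffices in randomized polynomial time. The constant we obtain is very large, and the task is NP-hard with four catalogs. This case is exceptional. For every fixed rational $k/n<1/2$, matching the best disjoint pair is NP-hard even with $(n+m)^{1/25}$ catalogs. The same holds for every fixed rational $k/n\in(0,1)$ when the benchmark pair may overlap.

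The algorithm rounds a semidefinite programming (SDP) relaxation with no expected loss on any edge, and it meets the cardinality constraint in every outcome. It builds on the Regev–Toner protocol for simulating quantum correlations.

## 1 Introduction

An instance of 2-CSP consists of an integer $k$ and a bipartite graph $G=(A,B,E)$, where $A$ is a set of $n$ items and $B$ is a set of $m$ customers. Customer $j$ likes the items in its neighborhood $S_j\subseteq A$. A *catalog* is a set of exactly $k$ items, and the value of $r$ catalogs is
$$\mathrm{val}(A_1,\dots,A_r)=\sum_{j\in B}\max_{1\le t\le r}|S_j\cap A_t| .$$
Let $w_*$ be the largest value of two catalogs. For $k\le n/2$, let $w_d$ be the largest value of two disjoint catalogs. Finding such a pair is called Disjoint 2-CSP. We write $\sigma=k/n$.

A firm that cannot compute its best two catalogs can print a few more, and each customer still receives only $k$ items. How many catalogs does a polynomial time algorithm need to reach the full value $w_*$, or $w_d$?

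### 1.1 Previous results

Kleinberg, Papadimitriou and Raghavan [5] introduced 2-CSP and observed that one catalog already gives the ratio $1/2$. For $k=n/2$, Dodis, Guruswami and Khanna [3] obtained $0.65$ for Disjoint 2-CSP and $0.56$ for 2-CSP. The first ratio was raised to $0.73$ in [13]. Xu, Ye and Zhang [11] raised the second to $0.67$, using a direct relaxation for general $k$. They also exploited the fact that only the item side has cardinality constraints, and we borrow their adjusting procedure.

Raghavendra and Tan [8] later handled cardinality constraints through SDP hierarchies. This gives the ratio $0.85$ for the closely related Max-Bisection, improved to $0.8776$ in [1]. On the negative side, Feige [4] excluded an approximation scheme for 2-CSP under a hypothesis on random 3SAT. Saket [10] did so assuming that NP has no randomized subexponential algorithms.

We know of no earlier result that reaches the optimum of either catalog problem with a bounded number of catalogs. Lossless guarantees for relaxed solutions are known for some other problems; see Nakajima and Živný [7].

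The closest technical work is that of Regev and Toner [9], who showed that two bits of communication simulate all two-outcome quantum correlations exactly. Read as a rounding method, their protocol produces eight item sets and loses nothing. However, these sets have the right size only in expectation, and trimming them loses value.

### 1.2 Our results and techniques

Assuming $NP\ne RP$, we determine for every fixed rational $\sigma$ whether a bounded number of catalogs suffices.

| Benchmark | Catalogs needed in randomized polynomial time |
|---|---|
| $w_d$, $\sigma=1/2$ | at least 5, and at most an absolute constant |
| $w_d$, $0<\sigma<1/2$ | more than $(n+m)^{1/25}$ |
| $w_*$, $0<\sigma<1$ | more than $(n+m)^{1/25}$ |

The last two rows concern exact matching. For fixed $\sigma,\epsilon>0$, we show that a bounded number of catalogs attains $(1-\epsilon)w_*$ in expectation.

Our main result is the upper bound in the first row. It uses the relaxation of Disjoint 2-CSP with $k=n/2$ from [3]:
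$$\begin{array}{rll} w_{SDP}:= &\text{Maximize} & \sum_{(i,j)\in E}\frac12\,(1+\langle u_i,v_j\rangle)\\ &\text{subject to} & \sum_{i\in A}u_i=0,\qquad \|u_i\|=\|v_j\|=1 .\end{array}\tag{1}$$
Clearly $w_{SDP}\ge w_d$. We round (1) to a constant number of fractional catalogs of size exactly $n/2$. The catalog given to customer $j$ contains, in expectation, exactly $\frac12(1+\langle u_i,v_j\rangle)$ of item $i$.

The difficulty is that every correction of a catalog's size must have mean zero for every customer. A correction can therefore use only coordinates that have room to move. There is very little room when the $u_i$ lie close to a line. We treat customers near that line by letting two independent roundings correct each other. The remaining customers lie at unboundedly many distance scales. We construct a rounding for each scale, and merge these roundings with constant overhead.

### 1.3 Organization of the paper

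Section 2 gives the basic tools and the algorithm, and Section 3 analyzes it. Section 4 proves the lower bounds. Section 5 treats approximate matching for general $k$, and Section 6 contains some remarks. One longer proof is in the Appendix.

## 2 Randomized algorithm

Fix a feasible solution of (1). We write $\mathrm{Av}$ for the average over items, and put
$$K=\{x\in[-1,1]^n:\ \mathrm{Av}\,x_i=0\}.$$
We identify customers with their unit vectors $v$.

A *scheme* for a finite set of customers is a family of jointly distributed random vectors $X(v)\in\mathbb R^n$. It has *size* $r$ if at most $r$ distinct vectors occur in each outcome. We usually omit the argument $v$. A scheme is *valid* if, for each of its customers, $X\in K$ always and $\mathbb E X_i=\langle u_i,v\rangle$ for all $i$.

Sizes add when we use different schemes for different customers. Sizes multiply when we combine the outputs of several schemes, or run a further scheme within each group of customers with the same output. To *round* a number in $[a,b]$ to $\{a,b\}$ means to replace it by an independent random endpoint with the same mean. This costs a factor 2 in size. All constants in $O(1)$ are absolute.

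**Lemma 1 (Regev and Toner).** *For any unit vectors $a_1,\dots,a_n$ there is a scheme of size 8 with $\mathbb E X_i=\langle a_i,v\rangle$. Its outputs are taken from a list of eight random vectors $x^t\in\{-1,1\}^n$, each satisfying $|\mathbb E\,x^t_ix^t_l|\le|\langle a_i,a_l\rangle|$ for all $i,l$.*

*Proof:* The following is proved in [9, Protocols 3 and 4, Theorem 3.4 and Section 4]. There is an explicit odd power series $f$ with nonnegative coefficients and $f(1)=1$, and a map $C$ on unit vectors with $\langle C(a),C(b)\rangle=f(\langle a,b\rangle)$. If $g_1,g_2,g_3$ are independent standard Gaussian vectors and $t_h=\mathrm{sign}\langle g_h,C(v)\rangle$, then
$$\mathbb E\ \mathrm{sign}\langle t_1g_1+t_2g_2+t_3g_3,\,C(a)\rangle=\langle a,v\rangle .$$
For each fixed $t\in\{-1,1\}^3$, let $x_i^t=\mathrm{sign}\langle\sum_h t_hg_h,C(a_i)\rangle$. Then $\mathbb E\,x_i^tx_l^t=\frac2\pi\arcsin f(\langle a_i,a_l\rangle)$. Neither $f$ nor $\frac2\pi\arcsin$ increases absolute values on $[-1,1]$. □

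When the customers lie close together, the fluctuations can be made small.

**Lemma 2.** *Let $\|a_i\|\le1$ for all $i$, and suppose that all customers are within distance $\eta$ of a unit vector $c$. There is a scheme of size $O(1)$ with $\mathbb EX_i=\langle a_i,v\rangle$ such that always $|X_i|\le1$ and*
$$|X_i-\langle a_i,v\rangle|\le18\eta\,\big(\eta+\mathrm{dist}(a_i,\mathbb Rc)\big).$$

*Proof:* Multiplying $a_i$ and $X_i$ by the same number in $[-1,1]$ preserves the claim. So we may assume $\|a_i\|=1$ and $\langle a_i,c\rangle\ge0$. If $\eta\ge1/3$, use Lemma 1.

Otherwise take orthogonal decompositions $a_i=\alpha_ic+\beta_i\bar a_i$ and $v=\mu c+\nu\bar v$, where $\bar a_i,\bar v$ are unit vectors and $\beta_i,\nu\ge0$.

First consider the items with $\beta_i\ge2\eta$. Round $\mu$ to $\hat\mu\in\{1-\eta^2,1\}$ and $\nu$ to $\hat\nu\in\{0,\eta\}$. Obtain $\bar X$ from Lemma 1 applied to $\bar a_i,\bar v$, and put
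$$X_i=\alpha_i\hat\mu+\beta_i\hat\nu\bar X_i.$$
The mean is correct, $|X_i|\le\alpha_i+\beta_i^2/2\le1$, and the error is at most $\eta^2+2\eta\beta_i$.

The other items satisfy $\|a_i-c\|\le\sqrt2\beta_i<3\eta$. Hence $p_i=(a_i-c)/3\eta$ and $q=(v-c)/3\eta$ lie in the unit ball. Stereographic projection sends $p$ to the unit vector $\tilde p=(2p,\,1-\|p\|^2)/(1+\|p\|^2)$, and
$$1-\langle a_i,v\rangle=\tfrac92\eta^2\|p_i-q\|^2=9\eta^2\cdot\frac{1+\|p_i\|^2}{2}\cdot\frac{1+\|q\|^2}{2}\cdot\big(1-\langle\tilde p_i,\tilde q\rangle\big).$$
On the right, round $(1+\|q\|^2)/2$ to $\{0,1\}$ and replace $\langle\tilde p_i,\tilde q\rangle$ by the output of Lemma 1. Let $1-X_i$ be the result. The mean is correct, and both $X_i$ and $\langle a_i,v\rangle$ lie in $[1-18\eta^2,1]\subseteq[-1,1]$. □

The matrix $\Gamma=\mathrm{Av}\,u_iu_i^T$ has trace 1. Let $1-\delta$ be its largest eigenvalue and $e$ a corresponding unit eigenvector. Put
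$$\alpha_i=\langle u_i,e\rangle,\qquad\theta_i=\sqrt{1-\alpha_i^2},\qquad L=1000 .$$
Then $\mathrm{Av}\,\alpha_i=0$ and $\mathrm{Av}\,\theta_i^2=\delta$.

Customers with $\langle v,e\rangle<0$ are handled separately with $-e$ in place of $e$, which doubles the size. So we assume $\langle v,e\rangle\ge0$. If $\delta=0$, we obtain a valid scheme by rounding $\langle v,e\rangle$ to $\hat\mu\in\{0,1\}$ and putting $X_i=\hat\mu\alpha_i$. So we also assume $\delta>0$. A customer is *near* if $\|v-e\|\le L^2\sqrt\delta$, and *far* otherwise.

**Randomized Rounding:** Run the scheme of Lemma 5 below on the near customers and that of Lemma 7 on the far customers. Group together customers with the same output, obtaining a partition $B_1,\dots,B_r$ of $B$.

**Adjusting Procedure** (as in [11]): Let $A_t$ consist of the $n/2$ items with the most neighbors in $B_t$.

**Lemma 3.** *If every output $X(v_j)$ is in $K$, then*
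$$\mathrm{val}(A_1,\dots,A_r)\ge\sum_{(i,j)\in E}\tfrac12\big(1+X_i(v_j)\big).$$

*Proof:* Let $x$ be the common output on $B_t$. The numbers $(1+x_i)/2$ lie in $[0,1]$ and sum to $n/2$. Among all such weightings of the items, the indicator of $A_t$ maximizes the weighted number of edges into $B_t$. □

## 3 Analysis of the algorithm

**Theorem 4.** *There is an absolute constant $r_0$ such that every feasible solution of (1) has a valid scheme of size $r_0$.*

The theorem follows from Lemmas 5 and 7.

**Lemma 5.** *The near customers have a valid scheme of size $O(1)$.*

*Proof:* Put $\varepsilon=10^{-10}$, so that $\varepsilon L^2=10^{-4}$.

*Step 1: reducing the dimension.* Extend $e$ to an orthonormal eigenbasis of $\Gamma$. Let $H$ be spanned by $e$ and the basis vectors with eigenvalue above $\varepsilon^8\delta$. Then $\dim H\le1+\varepsilon^{-8}$. Write
$$u_i=u_i^0+\beta_i\bar u_i,\qquad v=v^0+\nu\bar v,$$
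where $u_i^0,v^0$ are the projections onto $H$, the vectors $\bar u_i,\bar v$ have length 1, and $\beta_i,\nu\ge0$. We have $\beta_i\le\theta_i$ and $\nu\le L^2\sqrt\delta$.

The squared eigenvalues of $\Gamma$ on $H^\perp$ sum to at most $\varepsilon^8\delta^2$. This gives the first inequality below, and Cauchy–Schwarz gives the second:
$$\mathrm{Av}_{i,l}\,\beta_i^2\beta_l^2\langle\bar u_i,\bar u_l\rangle^2\le\varepsilon^8\delta^2,\qquad \mathrm{Av}_{i,l}\,\beta_i\beta_l|\langle\bar u_i,\bar u_l\rangle|\le\varepsilon^4\delta .\tag{2}$$
On the box $|\gamma_i|\le\beta_i$, define
$$\Phi(\gamma)=\max\Big\{\frac{|\mathrm{Av}\,\gamma_i|}{\sqrt\delta},\ \frac{\|\mathrm{Av}\,\gamma_iu_i^0\|}{\sqrt\delta},\ \mathrm{Av}\,\gamma_i^2-\frac12\Big\}.$$
This function is convex and takes values in $[0,1]$.

Run Lemma 1 twice independently on $\bar u_i,\bar v$. From the two outputs $x,x'$, form $\gamma_i=\beta_i(x_i+x_i')/2$. The two lists give 64 candidates for $\gamma$.

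Fix one pair of list indices. By Lemma 1 and (2),
$$\mathbb E(\mathrm{Av}\,\beta_ix_i)^2\le\varepsilon^4\delta,\qquad \mathbb E\|\mathrm{Av}\,\beta_ix_iu_i^0\|^2\le\varepsilon^4\delta,\qquad \mathbb E(\mathrm{Av}\,\beta_i^2x_ix_i')^2\le\varepsilon^8\delta^2 .$$
The first two bounds hold for $x'$ as well. Since $\mathrm{Av}\,\gamma_i^2\le\frac12+\frac12\mathrm{Av}\,\beta_i^2x_ix_i'$, we get $\mathbb E\Phi(\gamma)\le3\varepsilon^2$.

Call an outcome *bad* if some candidate has $\Phi>\varepsilon$. By Markov's inequality, this event has probability $p\le192\varepsilon$. Perform the experiment once conditioned on not being bad and, if $p>0$, once conditioned on being bad. Give each customer the vector
$$\gamma=(1-p)\gamma^{\rm good}+p\gamma^{\rm bad}.\tag{3}$$
This scheme has size $64^2$ and mean $\mathbb E\gamma_i=\beta_i\langle\bar u_i,\bar v\rangle$. By convexity, it satisfies $\Phi(\gamma)\le193\varepsilon$ in every outcome.

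In $H\oplus\mathbb R$, put $a_i=(u_i^0,\gamma_i)$, $v'=(v^0,\nu)$ and $Z_i=\langle a_i,v'\rangle$. Then $\|a_i\|\le1=\|v'\|$ and $\mathbb EZ_i=\langle u_i,v\rangle$. Since $\mathrm{Av}\,u_i^0=0$,
$$|\mathrm{Av}\,Z_i|=\nu\,|\mathrm{Av}\,\gamma_i|\le193\varepsilon L^2\delta\le0.02\,\delta .$$
Expanding the square gives
$$\mathrm{Av}\,Z_i^2\le(1-\delta)\|v^0\|^2+\tfrac23\nu^2+0.04\,\delta\le1-\tfrac\delta3+0.04\,\delta\le1-\tfrac\delta4 .$$
Hence $\mathrm{Av}(1-|Z_i|)\ge\delta/8$.

*Step 2: discretizing.* The vectors $v'$ lie within distance $L^2\sqrt\delta$ of $e$, in a space of bounded dimension. Let $\eta=\varepsilon\sqrt\delta$. A maximal $\eta$-separated subset of these vectors has at most $(1+2L^2/\varepsilon)^{\dim H+1}=O(1)$ points. Assign each $v'$ to such a point $c$ within distance $\eta$.

Apply Lemma 2 to $a_i,v'$ within each group of customers having the same $\gamma$ and $c$. We obtain a scheme $X\in[-1,1]^n$ of size $O(1)$ with $\mathbb EX_i=\langle u_i,v\rangle$. Since $\mathrm{dist}(a_i,\mathbb Rc)\le\theta_i+L^2\sqrt\delta$,
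$$\mathrm{Av}|X_i-Z_i|\le18\varepsilon(L^2+2)\delta\le0.002\,\delta.$$
So in every outcome,
$$|\mathrm{Av}\,X_i|\le\delta/16\le\mathrm{Av}(1-|X_i|).\tag{4}$$

*Step 3: balancing.* Let $X'$ be an independent copy of the whole scheme. Put $\omega_i=1-|X_i|$ and $\omega_i'=1-|X_i'|$. Output
$$\frac12\Big(X-\frac{\mathrm{Av}\,X'_i}{\mathrm{Av}\,\omega_i}\,\omega\Big)+\frac12\Big(X'-\frac{\mathrm{Av}\,X_i}{\mathrm{Av}\,\omega'_i}\,\omega'\Big).$$
By (4), each bracket lies in $[-1,1]^n$. The averages of the two brackets cancel, so the output is in $K$. Both corrections have mean zero, because the copies are independent and $\mathbb E\,\mathrm{Av}\,X_i=\langle\mathrm{Av}\,u_i,v\rangle=0$. □

For the far customers we change coordinates. Choose signs $\tau_i$ with $\tau_i\alpha_i=|\alpha_i|$, and put
$$Y_i=\tau_i(\alpha_i-X_i),\qquad d_i=1-|\alpha_i|,\qquad\ell(Y)=\mathrm{Av}\,\tau_iY_i .$$
Note that $\theta_i^2/2\le d_i\le\theta_i^2$. The scheme is valid exactly when
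$$-d_i\le Y_i\le2-d_i,\qquad\ell(Y)=0,\qquad\mathbb EY_i=y_i:=\tau_i\langle u_i,e-v\rangle .\tag{5}$$

The *scales* are the numbers $s=\sqrt2\cdot2^{-l}$ for $l=0,1,\dots$. A far customer has scale $s$ if $s/2<\|v-e\|\le s$. We consider only scales that contain a far customer, so $s>L^2\sqrt\delta$. Item $i$ is *low* for $s$ if $\theta_i<s/L$.

**Lemma 6.** *The far customers of any one scale $s$ have a valid scheme of size $O(1)$ in which always*
$$0\le Y_i\le s^2\ \text{ for low } i,\qquad |Y_i|\le19s(s+\theta_i)\le20Ls\theta_i\ \text{ for the other } i.\tag{6}$$

*Proof:* Write $\tau_iu_i=|\alpha_i|e+\theta_i\bar u_i$ and $v=(1-\psi)e+\nu\bar v$, with unit vectors $\bar u_i,\bar v$ orthogonal to $e$. Then $s^2/8<\psi\le s^2/2$ and $0\le\nu\le s$, and
$$y_i=|\alpha_i|\psi-\theta_i\nu\langle\bar u_i,\bar v\rangle .$$

For the items that are not low, use Lemma 2 with $c=e$ and $\eta=s$. Since $|y_i|\le s(s+\theta_i)$, these items satisfy (6).

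For the low items, round $\psi$ to $\hat\psi\in\{s^2/8,s^2/2\}$ and $\nu$ to $\hat\nu\in\{0,s\}$. Take $\bar X$ from Lemma 1 applied to $\bar u_i,\bar v$, and put
$$Y_i=|\alpha_i|\hat\psi-\theta_i\hat\nu\bar X_i\in[0.1s^2,\,0.6s^2].$$
Now all means are correct, and it remains to balance.

The vector with coordinates $|\alpha_i|\hat\psi$ has $\ell=0$, and it differs from $Y$ by at most $21Ls\theta_i$ in coordinate $i$. Thus
$$|\ell(Y)|\le21Ls\sqrt\delta\le0.021s^2.$$
By Markov's inequality, the low items form a fraction $\varphi\ge1-L^2\delta/s^2\ge1-L^{-2}$ of all items. Subtract $\tau_i\ell(Y)/\varphi$ from each low coordinate. This makes $\ell$ zero. It preserves the means, because $\mathbb E\ell(Y)=\ell(y)=0$. The low coordinates end in $[0,0.7s^2]$, which is within the range allowed by (5). □

There may be unboundedly many scales, so we cannot simply add the sizes of these schemes. The next lemma is proved in the Appendix.

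**Lemma 7.** *The far customers have a valid scheme of size $O(1)$.*

As is customary for SDP rounding, we treat real arithmetic and Gaussian sampling as exact.

**Corollary 8.** *Every instance with $k=n/2$ has $r_0$ catalogs of value at least $w_{SDP}$. A randomized polynomial time algorithm finds $r_0$ catalogs of value at least $w_d$ with probability at least $1-2^{-n}$.*

*Proof:* The first claim follows from Theorem 4 and Lemma 3.

For the second, solve (1) to within $1/4$. All steps of the rounding are explicit except those involving the probability $p$ in (3). Estimate $p$ by sampling, to inverse polynomial accuracy and with exponentially small failure probability. Cap the estimate at $192\varepsilon$, and replace it by 0 if it is below twice the accuracy. The conditioned experiments that are then needed can be sampled by rejection in polynomial time.

Using the estimate $p'$ in (3) preserves all the bounds that hold in every outcome. It changes $\mathbb EX_i$ in Step 2 by at most $2|p-p'|\nu\beta_i$. It therefore changes $\mathbb E\,\mathrm{Av}\,X_i$ by at most $2|p-p'|L^2\delta$. By (4), each final mean changes by $O(|p-p'|)$.

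We can thus make the expected value at least $w_d-1/2$. The value is an integer in $[0,|E|]$, so it is at least $w_d$ with probability at least $1/(2|E|+2)$. Repeat $O(n(|E|+1))$ times and keep the best outcome. □

## 4 Lower bounds on the number of catalogs

**Theorem 9.** *Let $r=\lceil(n+m)^{1/25}\rceil$. A polynomial time algorithm for any of the following tasks implies $P=NP$, and a randomized one implies $RP=NP$.*

*(a) For $k=n/2$, find four catalogs of value at least $w_d$.*

*(b) For a fixed rational $\sigma\in(0,1/2)$, find $r$ catalogs of value at least $w_d$.*

*(c) For a fixed rational $\sigma\in(0,1)$, find $r$ catalogs of value at least $w_*$.*

We first show that unweighted instances can simulate signed preferences. Divide the items into $N$ blocks of $M$ items each, together with $n-NM$ *fillers*. For a catalog $C$, let $y(C)\in[0,1]^N$ record the fraction of each block that $C$ contains.

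**Lemma 10.** *Given rational $c_1,\dots,c_J\in[-1,1]^N$, one can construct an instance on these items with $m\le4Jn^2$, and an increasing affine function $\Psi$, such that any $r$ catalogs of size $k$ satisfy*
$$\Big|\Psi(\mathrm{val}(A_1,\dots,A_r))-\sum_{j=1}^J\max_t\langle c_j,y(A_t)\rangle\Big|\le\frac{3J\sqrt{rn}}{M}.$$
*The construction takes time polynomial in $n$ and the input length.*

*Proof:* Number the items $0,\dots,n-1$ and take a prime $P\in[n,2n]$. Put $\pi_{aj}=(1+c_{ji})/2$ if item $a$ is in block $i$, and $\pi_{aj}=1/2$ if $a$ is a filler. For each $j$ and each $b,b'\in\mathbb Z_P$, create a customer who likes $a$ exactly when
$$(ab+b')\bmod P<\lfloor P\pi_{aj}\rfloor.$$

For fixed $j$ and uniform $b,b'$, these events are pairwise independent. So the number of liked items in a catalog $C$ has variance at most $n/4$. Its mean is within 1 of $\frac k2+\frac M2\langle c_j,y(C)\rangle$. The expected largest deviation from this quantity over $r$ catalogs is therefore at most $1+\sqrt{rn}/2$. Sum over $j$ and take $\Psi(w)=\frac2M\big(\frac{w}{P^2}-\frac{Jk}2\big)$. □

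For a positive semidefinite $N\times N$ matrix $Q$, let $g(Q)=\max_{x\in[-1,1]^N}x^TQx$. Briët, Regev and Saket [2, Theorem 1.3] proved that approximating $g(Q)$ within any constant factor smaller than $\pi/2$ is NP-hard. (They state the result for $\sqrt{g(Q)}$.)

**Lemma 11.** *For $Q\succeq0$ and $x^1,\dots,x^4\in[-1,1]^N$,*
$$\frac12\sum_{j=1}^N\Big(\max_t(Qx^t)_j-\min_t(Qx^t)_j\Big)\le\sqrt{12/5}\;g(Q).$$

*Proof:* Write $g=g(Q)$ and $\|z\|_Q^2=z^TQz$. By Cauchy–Schwarz, $\|Qz\|_1\le\sqrt g\,\|z\|_Q$.

Use the $4\times4$ Hadamard matrix to write $x^t=h_0\pm h_1\pm h_2\pm h_3$, where any two of the four sign patterns differ in exactly two places. Then
$$\sum_{l=0}^3\|h_l\|_Q^2=\frac14\sum_t\|x^t\|_Q^2\le g.$$

Fix $j$, and let $a\ge b\ge c$ be the absolute values of $(Qh_1)_j,(Qh_2)_j,(Qh_3)_j$. The $j$-th term on the left of the lemma, including the factor $\frac12$, is at most $a+b$.

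Let $z$ range over the twelve vectors $2h_l\pm h_{l'}$, with $l\ne l'$ in $\{1,2,3\}$. Using $|2p+q|+|2p-q|=2\max(2|p|,|q|)$ for each ordered pair $(l,l')$, we get
$$\sum_z|(Qz)_j|\ge2(2a+2b+2a+a+2b+b)=10(a+b).$$
Also $\sum_z\|z\|_Q^2=20\sum_{l=1}^3\|h_l\|_Q^2\le20g$. Hence the left side of the lemma is at most
$$\frac1{10}\sum_z\|Qz\|_1\le\frac{\sqrt g}{10}\sqrt{12\cdot20g}=\sqrt{12/5}\;g.\qquad\square$$

*Proof of Theorem 9:* (a) Scale a nonzero $Q\succeq0$ so that its largest diagonal entry is 1. Then all entries lie in $[-1,1]$ and $g=g(Q)\ge1$. Apply Lemma 10 to the columns of $Q$ and their negatives, with $n=2NM$ and $k=NM$. Choose $M=O(N^3)$ so that the error for four catalogs is at most $0.001$. With $x^t=2y(A_t)-\mathbf 1$, the sum in Lemma 10 equals the left side of Lemma 11.

Let $x$ be a sign vector attaining $g$. Split the blocks between two catalogs according to $x$, and split the fillers so as to equalize the sizes. This gives
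$$\Psi(w_d)\ge\|Qx\|_1-0.001\ge0.999g.$$
So if four catalogs have value $w\ge w_d$, then
$$0.999\,g\le\Psi(w)\le\big(\sqrt{12/5}+0.001\big)g .$$
This approximates $g$ within the factor $1.56<\pi/2$.

(b) and (c) Take a graph on $N$ vertices with independence number $\iota$. Define $c_1,\dots,c_N$ by
$$\langle c_j,y\rangle=y_j-\sum_{i\sim j}y_i.$$
For $y\in[0,1]^N$, each of these numbers is at most 1, and the vertices at which they are positive form an independent set. The sum in Lemma 10 is therefore at most $r\iota$.

Let $M=N^4$ and $n=DNM$. Here $D$ is a fixed integer such that $\sigma D$ is a positive integer, with $D-1\ge2\sigma D$ in case (b) and $D-1\ge\sigma D$ in case (c). We have $n+m=O(N^{11})$. So for large $N$ we have $r\le\sqrt N$, and the error in Lemma 10 is at most $1/2$.

Let one catalog contain the blocks of a maximum independent set, completed by fillers. Let a second catalog contain only fillers. In case (b) there are at least $2k$ fillers, so the two can be disjoint. For this pair the sum in Lemma 10 equals $\iota$.

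Thus any $r$ catalogs whose value $w$ reaches the benchmark satisfy
$$\iota-\tfrac12\le\Psi(w)\le\sqrt N\,\iota+\tfrac12.$$
This approximates $\iota$ within $4\sqrt N$. But approximating $\iota$ within $N^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ [12]. □

## 5 Using the direct relaxation for general $k$

Parts (b) and (c) of Theorem 9 depend on asking for the full optimum. To show this, we combine the relaxation of [11] with the estimation of inner products from short messages, an idea found in [6].

**Theorem 12.** *Fix $\sigma,\epsilon>0$ and let $T=\lceil4/(\sigma^4\epsilon^2)\rceil$. For $k=\sigma n$, a randomized polynomial time algorithm finds $8^T$ catalogs of expected value at least $(1-\epsilon)w_*$.*

*Proof:* The relaxation of [11] has unit vectors $v_0,x_i,y_i,z_j$ and maximizes $\sum_{(i,j)\in E}p_{ij}$, where
$$p_{ij}=\tfrac14\big(2+\langle v_0,x_i+y_i\rangle+\langle x_i-y_i,z_j\rangle\big).$$
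In an integral solution, $p_{ij}$ indicates whether the catalog of customer $j$ contains item $i$. So we may add the constraints $0\le p_{ij}\le1$ and $\sum_ip_{ij}=k$.

Estimate the last inner product by averaging $T$ independent runs of Lemma 1 on the normalized vectors $x_i-y_i$ and rescaling. Truncate the resulting estimate of $p_{ij}$ to $[0,1]$. This gives a scheme $\hat p$ of size $8^T$ with $\mathbb E|\hat p_{ij}-p_{ij}|\le1/(2\sqrt T)$.

If $\sum_i\hat p_{ij}>k$, scale the vector of customer $j$ down so that its sum is $k$. Each coordinate drops by at most $\frac1k\sum_i|\hat p_{ij}-p_{ij}|$. The total expected loss on an edge is therefore at most $1/(\sigma\sqrt T)$.

Now apply the adjusting procedure with $k$ in place of $n/2$. Since $w_*\ge\sigma|E|$, the expected loss is at most $\epsilon w_*/2$. This leaves room for the error in solving the SDP. □

## 6 Final remarks

We have not optimized $r_0$, and the net in Lemma 5 makes it astronomically large. The least number of catalogs that suffices in randomized polynomial time remains open. It is at least five unless $NP=RP$. If the sizes need only be correct in expectation, Lemma 1 gives eight.

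Theorem 4 holds edge by edge, so $r_0$ catalogs attain the SDP bound for weighted graphs as well.

Corollary 8 does not extend to partitions of the items into $q\ge3$ equal catalogs, unless $NP=RP$. The best such partition has value at least $w_d$ for $\sigma=1/q$, so Theorem 9(b) applies.

## References

[1] P. Austrin, S. Benabbas and K. Georgiou. Better balance by being biased: a 0.8776-approximation for Max Bisection. In *Proceedings of SODA*, 2013.

[2] J. Briët, O. Regev and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13, 2017. Theorem numbering follows arXiv:1412.4413.

[3] Y. Dodis, V. Guruswami and S. Khanna. The 2-catalog segmentation problem. In *Proceedings of SODA*, 1999.

[4] U. Feige. Relations between average case complexity and approximation complexity. In *Proceedings of STOC*, 2002.

[5] J. Kleinberg, C. Papadimitriou and P. Raghavan. Segmentation problems. *Journal of the ACM*, 51:263–280, 2004.

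[6] I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 8, 1999.

[7] T.-V. Nakajima and S. Živný. Maximum And- vs. Even-SAT. In *Proceedings of APPROX/RANDOM*, 2025.

[8] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of SODA*, 2012.

[9] O. Regev and B. Toner. Simulating quantum correlations with finite communication. *SIAM Journal on Computing*, 39, 2009. Numbering follows arXiv:0708.0827.

[10] R. Saket. Quasi-random PCP and hardness of 2-catalog segmentation. In *Proceedings of FSTTCS*, pages 447–458, 2010.

[11] D. Xu, Y. Ye and J. Zhang. Approximate the 2-catalog segmentation problem using semidefinite programming relaxations. Manuscript, May 2002.

[12] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.

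[13] A note on approximating the 2-catalog segmentation problem. Working paper, Department of Management Sciences, The University of Iowa. Optimization Online, 2002.

## Appendix. The proof of Lemma 7

We use the coordinates of (5). A customer cannot name its scale with a bounded label, so it names a hash of its scale. Every scale then contributes to the output, but the wrong scales contribute with mean zero. The low items are served in a separate rare event, with an amplified contribution.

**Grouping the scales.** For each scale $s$, define
$$W_s=\{i:\ s/L\le\theta_i\le Ls\},\qquad b_s=\frac1n\sum_{i:\ \theta_i\ge s/L}s\theta_i,\qquad\lambda_s=s^2+\frac{b_s}\delta .$$
We call $W_s$ the *window* of $s$ and $\lambda_s$ its *weight*. The scales $s\le L\theta_i$ sum to at most $2L\theta_i$. Hence $\sum_sb_s\le2L\delta$ and $\sum_s\lambda_s\le3+2L$.

Let $\kappa=L^{-2}$. First split the scales $\sqrt2\cdot2^{-l}$ according to $l\bmod20$. Since $2^{20}>L^2$, the windows within each part are disjoint. In each part, make every scale of weight above $\kappa/2$ a class of its own. Pack the other scales greedily into classes of weight in $(\kappa/2,\kappa]$, with at most one lighter class left over.

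There are $O(1)$ classes, and Lemma 6 handles those with a single scale. It remains to treat one class $\mathcal C$ with disjoint windows and $\sum_{s\in\mathcal C}\lambda_s\le\kappa$. From now on all scales belong to $\mathcal C$.

**The scheme.** Run Lemma 6 for each scale $s$. List its outputs as $Y^{s,1},\dots,Y^{s,r_1}$, where $r_1$ is an absolute constant and entries are repeated if necessary.

Independently, choose independent uniform labels $h(s)\in\{0,\dots,L^3\}$. Also choose independently a scale $s^*$ with $\Pr[s^*=s]=\lambda_s/\kappa$. With the remaining probability, no scale is chosen.

Consider a customer of scale $s$ whose output from Lemma 6 is $Y^{s,t}$. For each scale $z$, put
$$\xi_z=\begin{cases}1&\text{if }h(z)=h(s),\\-L^{-3}&\text{otherwise.}\end{cases}$$
Put $\zeta_i=\xi_z$ if $i\in W_z$, and $\zeta_i=0$ if $i$ lies in no window. Define
$$Y_i'=\sum_{z:\ i\in W_z}\xi_zY_i^{z,t}+(1-\zeta_i)\sum_{z<\theta_i/L}\xi_zY_i^{z,t},$$
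where the first sum has at most one term. Define also
$$Y_i''=\begin{cases}(\kappa/\lambda_s)\,Y_i^{s,t}&\text{if }s^*=s\text{ and }\theta_i<s/L,\\0&\text{otherwise.}\end{cases}$$
Let $R_i=d_i$ if $i$ lies in no window, and $R_i=0$ otherwise. The output is
$$Y_i=Y_i'+Y_i''-\frac{\ell(Y'+Y'')}{\mathrm{Av}\,R}\,\tau_iR_i .\tag{7}$$
We show below that $\mathrm{Av}\,R>0$, and then $\ell(Y)=0$ by construction. The output depends on the customer only through $t$, $h(s)$ and whether $s^*=s$. So the size is at most $2r_1(L^3+1)$.

**The mean.** Condition on all the runs of Lemma 6 and on $h(s)$. Then $\xi_s=1$, while the other $\xi_z$ are independent and have mean zero.

If $z<\theta_i/L$, then $i\notin W_z$, so $\xi_z$ is independent of $\zeta_i$. Hence every term of $Y_i'$ with $z\ne s$ has mean zero. If $s<\theta_i/L$, then $\mathbb E\zeta_i=0$. It follows that $\mathbb EY_i'=Y_i^{s,t}$ when $\theta_i\ge s/L$, and $\mathbb EY'_i=0$ otherwise. In the latter case $\mathbb EY_i''=Y_i^{s,t}$.

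Thus $Y'+Y''$ has conditional mean $Y^{s,t}$. Since $\ell(Y^{s,t})=0$, the last term of (7) has conditional mean zero. Removing the conditioning gives $\mathbb EY=y$.

**The size of the correction.** All coefficients in $Y'$ have absolute value at most 2. By (6),
$$|\ell(Y')|\le40L\sum_zb_z\le40L\kappa\delta .$$
Since $\ell(Y^{s,t})=0$, the contribution of the low items to $\ell(Y^{s,t})$ is minus that of the other items. Therefore
$$|\ell(Y'')|\le(\kappa/\lambda_s)\cdot20Lb_s\le20L\kappa\delta .$$
Next, $\frac1n\sum_{i\in W_z}\theta_i^2\le Lb_z$ for each $z$. This gives $\mathrm{Av}\,R\ge(\delta-L\kappa\delta)/2\ge\delta/4$. So the last term of (7) has absolute value at most $240L\kappa R_i\le R_i/2$.

**The range.** We first check the bounds in (5) for $Y_i-Y_i''$.

*Case 1: $\zeta_i=1$.* Then $i\in W_z$ for some $z$, so $R_i=0$ and $Y_i-Y_i''=Y_i^{z,t}$. This lies in $[-d_i,2-d_i]$. By (6), its absolute value is also at most $20L^2\theta_i^2$.

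*Case 2: $\zeta_i\ne1$.* By (6), $|Y_i^{z,t}|\le20L^2\theta_i^2$ when $i\in W_z$, and $|Y_i^{z,t}|\le20z\theta_i$ when $z<\theta_i/L$. Hence
$$|Y_i'|\le L^{-3}\cdot20L^2\theta_i^2+2\cdot20\theta_i\cdot\frac{2\theta_i}L=0.1\,\theta_i^2\le\frac{d_i}2 .$$
Including the correction, $|Y_i-Y_i''|\le d_i$. So $Y_i-Y_i''$ again lies in $[-d_i,2-d_i]$.

Finally, $0\le Y_i''\le\kappa s^2/\lambda_s\le\kappa$, so adding $Y_i''$ cannot violate the lower bound. If $Y_i''\ne0$, then $L^2\theta_i^2<s^2\le\kappa$, and both cases give $Y_i\le21\kappa<1\le2-d_i$. Thus all the conditions in (5) hold. □
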